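\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Flin}{\mathcal{F}^{\mathsf{lin}}}
\newcommand{\smcal}{\mathsf{SMCal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the $\tilde{\cO}(T^{1/3})$ Bound for Swap Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{luo2025} showed that an efficient online forecaster can keep its
$\ell_2$-swap multicalibration error against bounded linear functions on
$\mathbb{R}^d$ at $\tilde{\cO}(T^{1/3}d^{2/3})$, both with high probability and in
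expectation. We prove this theorem from two short lemmas. The first expands a
square, and the second applies $\log(1+u)\ge u-u^2$ and Markov's inequality. The
forecaster stores a count and a residual sum for each possible prediction, and it
calls no learning algorithm. The resulting bound,
$\cO(T^{1/3}(\log T)^{2/3}+\log\frac1\delta)$ with probability $1-\delta$, is
stronger than the original. We also recover the online swap omniprediction
guarantee and, by changing the norm in the first lemma, efficiently achieve
$\tilde{\cO}(T^{1/3}d^{2/3})$ contextual swap regret.
\end{abstract}

\section{Introduction}

A forecaster is \emph{multicalibrated} \citep{hebert2018} if, among the rounds on
which it made any given prediction, its residuals are nearly uncorrelated with
every hypothesis in a reference class. \emph{Swap multicalibration}
\citep{gopalan2023} measures the error by choosing the worst hypothesis separately
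for each predicted value. In the online setting, \citet{garg2024} obtained
$\ell_2$-swap multicalibration error $\tilde{\cO}(T^{3/4})$ for linear hypotheses.
They asked whether $\sqrt T$ is efficiently attainable, even without swaps. The
main theorem of \citet[Theorem~1]{luo2025} goes well below that target. It gives
an efficient forecaster whose error is
\begin{equation}\label{eq:target}
\cO\Big(T^{1/3}d^{2/3}(\log T)^{2/3}
  +\Big(\frac{T}{d\log T}\Big)^{1/3}\log\frac1\delta\Big)
\end{equation}
with probability at least $1-\delta$, and
$\cO(T^{1/3}d^{2/3}(\log T)^{2/3})$ in expectation.

Their proof, like the later and more general one of \citet{hu2025}, runs online
learners that search for violated hypotheses, combines the learners, and then
passes from averaged predictions to sampled ones. For linear hypotheses all three
layers can be removed. The worst hypothesis for a predicted value is determined by
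a single vector, the sum of residual times context, and the forecaster can control
the length of that vector directly.

\subsection{Contributions and Overview of the Proof}

\begin{itemize}
\item Section~\ref{sec:main} proves the theorem above, with the sharper bound
$\cO(T^{1/3}(\log T)^{2/3}+\log\frac1\delta)$. With predictions on a grid of
spacing $1/N$, there are two steps.
\begin{enumerate}
\item On every transcript, the error is at most
$4\sum_t(2g_tr_t-g_t^2)+\cO(N\log T)$. Here $r_t$ is the residual, and $g_t$ is a
number that the forecaster can compute in advance for each candidate prediction
(Lemma~\ref{lem:potential}).
\item The forecaster randomizes between two neighboring predictions so that $g_t$
has mean zero. Half of the term $-g_t^2$ then pays for the grid spacing and the
other half pays for the randomness. The sum is therefore
$\cO(T/N^2+\log\frac1\delta)$ (Lemma~\ref{lem:hedge}).
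\end{enumerate}
The first step removes the suprema over hypotheses before any probability enters.
Only one scalar random variable remains, so we need no cover and no union bound.
Table~\ref{tab} compares the ingredients with those of earlier proofs.
\item Section~\ref{sec:beyond}, which is not needed for the main theorem, treats
swap omniprediction and contextual swap regret. We do not revisit the
distributional results of \citet{luo2025}.
\end{itemize}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{What each argument uses when applied to the linear class.}\label{tab}
\smallskip
\begin{tabular}{|l|p{0.38\linewidth}|p{0.34\linewidth}|}
\hline
Proof & Forecaster & Analysis \\ \hline\hline
\citet{luo2025} & $N+1$ copies of Online Newton Step, randomized rounding,
stationary distribution & Regret bound, two reductions, Freedman's inequality, union
bound over a cover \\ \hline
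\citet{hu2025} & $2N$ copies of gradient descent, a second-order expert algorithm,
two-point rule & Two regret bounds, concentration for each grid point \\ \hline
\citet{okoroafor2026} & Multiplicative weights on a cover (exponential in $d$),
two-point rule & Exponential potential over all tests, approximation by the cover
\\ \hline
This paper & Running sums, two-point rule & Expanding a square, Markov's inequality
for one product \\ \hline
\end{tabular}
\end{table}

\subsection{Preliminaries}

\paragraph{Protocol.}
Fix integers $T\ge2$ and $N\ge1$. Let $\cZ=\{0,\frac1N,\dots,1\}$ and
$\cX=\{x\in\mathbb{R}^d:\|x\|\le1,\ \ip{e_1}{x}=\frac12\}$. In round
$t=1,\dots,T$, the forecaster sees a context $x_t\in\cX$, draws a prediction
$p_t\in\cZ$, and then sees a label $y_t\in\{0,1\}$. The adversary may choose
$(x_t,y_t)$ using all earlier rounds, but it does not see the draw $p_t$. This
includes the oblivious adversaries of \citet{luo2025}.

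\paragraph{Linear hypotheses.}
Let $\Flin_\beta$ consist of the functions $f(x)=\ip{\theta}{x}$ with
$f^2\le\beta$ on $\cX$. Constants are linear on $\cX$, since $\ip{2e_1}{x}=1$.
Every $\theta\in\mathbb{R}^d$ satisfies
\begin{equation}\label{eq:norm}
\|\theta\|\le2\sup_{x\in\cX}|\ip{\theta}{x}|.
\end{equation}
Indeed, write $\theta=ce_1+w$ with $w\perp e_1$. The points
$\frac12(e_1\pm w/\|w\|)$ lie in $\cX$ (use $e_1/2$ if $w=0$), and at one of them
$|\ip{\theta}{x}|=\frac12(|c|+\|w\|)\ge\frac12\|\theta\|$.

\paragraph{Swap multicalibration.}
For $p\in\cZ$, define the count and the residual sum
\[
n_t(p)=|\{s\le t:p_s=p\}|,\qquad S_t(p)=\sum_{s\le t:\,p_s=p}(y_s-p)\,x_s .
\]
The $\ell_q$-swap multicalibration error against $\Flin_1$ is
\[
\smcal_q=\sum_{p\in\cZ}n_T(p)\sup_{f\in\Flin_1}|\rho_{p,f}|^q,
\qquad\text{where}\quad
\rho_{p,f}=\frac1{n_T(p)}\sum_{t:\,p_t=p}f(x_t)(y_t-p).
\]
It never exceeds $T$. Throughout, norms are Euclidean, logarithms are natural,
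$\delta\in(0,1)$, and $0/0=0$.

\subsection{Comparison with Earlier Work}

\paragraph{Calibration.}
Our proof is modeled on the context-free argument of \citet{fosterhart2023}. They
bound expected $\ell_2$-calibration error by combining the variance update of
\citet{welford1962} with forecast hedging. Lemma~\ref{lem:potential} is that update
applied to the vectors $(y_t-p_t)x_t$, followed by Cauchy--Schwarz. Randomizing
between two neighboring grid points goes back to \citet{foster1999}; see also
\citet{fosterhart2021}. Hedging against the inner product of a residual sum with the
current feature vector comes from defensive forecasting \citep{vovk2005}.

\paragraph{Swap multicalibration.}
\citet{luo2025} bound an averaged form of swap regret using the tools of
\citet{blum2007}, \citet{hazan2007} and \citet{fishelson2025}. They convert it to
averaged multicalibration error, and then to realized error. \citet{hu2025} handle
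general classes and elicitable properties by placing the expert algorithm of
\citet{chen2021} above a collection of agnostic learners. For linear functions they
already obtain a dimension-free $\tilde{\cO}(T^{1/3})$ bound, stated with
$\log\frac1\delta$ multiplying $T^{1/3}$. \citet{farina2026} give a short general
reduction from multicalibration to online learning. Their rates for binned errors
also rely on \citet{chen2021}.

The closest work on the probabilistic side is \citet[Theorem~3.3]{okoroafor2026}.
It combines the same two-point rule with multiplicative weights over a finite class
of tests, and a negative quadratic term absorbs both rounding and sampling error.
Lemma~\ref{lem:hedge} is essentially that argument for a single adaptively chosen
test. We prove it using the logarithmic inequality familiar from
\citet{cesabianchi2007}. Our contribution is the observation that, for linear
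hypotheses, the variance update supplies both this single test and the negative
quadratic term. The works of Hu et al., Farina and Perdomo, and Okoroafor cover many
settings that our argument does not.

\section{Achieving $\tilde{\cO}(T^{1/3})$ Error with Running Sums}\label{sec:main}

After seeing $x_t$, the forecaster can evaluate
\begin{equation}\label{eq:g}
g_t(p)=\frac{\ip{S_{t-1}(p)}{x_t}}{n_{t-1}(p)+1}
\end{equation}
at any $p\in\cZ$. Since $\|S_{t-1}(p)\|\le n_{t-1}(p)$, we have $|g_t(p)|\le1$.
Define the \emph{gain} in round $t$ by
\begin{equation}\label{eq:gain}
G_t=2g_t(p_t)(y_t-p_t)-g_t(p_t)^2 .
\end{equation}
This is the squared loss that would be saved by predicting $p_t+g_t(p_t)$ instead of
$p_t$. We first bound the error by the total gain, and then choose predictions that
keep the total gain small.

\subsection{From swap multicalibration to the total gain}

\begin{lemma}\label{lem:potential}
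For every sequence of contexts, predictions and labels,
\[
\smcal_2\le4\sum_{t=1}^TG_t+4(N+1)(1+\log T).
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=\sum_{p\in\cZ}\|S_t(p)\|^2/n_t(p)$, so that $\Phi_0=0$. If
$f=\ip{\theta}{\cdot}\in\Flin_1$, then $\rho_{p,f}=\ip{\theta}{S_T(p)}/n_T(p)$, and
$\|\theta\|\le2$ by \eqref{eq:norm}. Hence $\smcal_2\le4\Phi_T$.

Round $t$ changes only the term $p=p_t$ of $\Phi$. Write $S=S_{t-1}(p_t)$,
$n=n_{t-1}(p_t)$, $g=g_t(p_t)$ and $r=y_t-p_t$. Then
\[
\Phi_t-\Phi_{t-1}
=\frac{\|S+rx_t\|^2}{n+1}-\frac{\|S\|^2}{n}
=2gr-\frac{\|S\|^2}{n(n+1)}+\frac{r^2\|x_t\|^2}{n+1}
\le G_t+\frac1{n+1},
\]
because $|g|\le\|S\|/(n+1)$ and $|r|,\|x_t\|\le1$. This also holds for $n=0$, where
$S=0$ and $g=0$. Now sum over $t$. For each of the $N+1$ grid points, the terms
$\frac1{n+1}$ add up to at most $1+\frac12+\dots+\frac1T\le1+\log T$.
\end{proof}

\subsection{Bound on the total gain}

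Algorithm~\ref{alg} predicts at a sign change of $g_t$. In its third case
$g_t(0)>0>g_t(1)$, so the required neighbors exist. Bisection finds them: start from
$(a,b)=(0,1)$ and maintain $g_t(a)>0\ge g_t(b)$.

\begin{algorithm}[h]
\caption{Two-point rule in round $t$, given $g_t:\cZ\to[-1,1]$}\label{alg}
\begin{algorithmic}[1]
\STATE If $g_t(0)\le0$, predict $p_t=0$.
\STATE Otherwise, if $g_t(1)\ge0$, predict $p_t=1$.
\STATE Otherwise, find $a$ and $b=a+\frac1N$ in $\cZ$ with $g_t(a)>0\ge g_t(b)$.
Predict $b$ with probability $\frac{g_t(a)}{g_t(a)-g_t(b)}$ and $a$ with the
remaining probability, so that $g_t(p_t)$ has mean zero.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:hedge}
Let each $g_t:\cZ\to[-1,1]$ be any function determined by $x_t$ and the earlier
rounds, and draw $p_t$ by Algorithm~\ref{alg}. Then the gains \eqref{eq:gain}
satisfy $\E\big[\sum_tG_t\big]\le\frac T{2N^2}$ and, with probability at least
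$1-\delta$,
\[
\sum_{t=1}^TG_t\le\frac T{2N^2}+8\log\frac1\delta .
\]
\end{lemma}

\begin{proof}
Let $m_t$ be $0$, $1$ or $\frac{a+b}2$ in the three cases of the algorithm,
respectively. It is fixed before the draw, and $|m_t-p_t|\le\frac1{2N}$. Put
\[
u_t=\tfrac14\,g_t(p_t)(y_t-m_t)\in[-\tfrac14,\tfrac14].
\]
Condition on the earlier rounds and on $(x_t,y_t)$. In the first two cases
$u_t\le0$, and in the third $u_t$ has mean zero. By the tower rule, the positive
random variable $W=\prod_{t=1}^T(1+u_t)$ has $\E[W]\le1$.

Write $g=g_t(p_t)$. Then
\begin{align*}
G_t&=\Big(8u_t-\frac{g^2}2\Big)+\Big(2g(m_t-p_t)-\frac{g^2}2\Big)\\
&\le8(u_t-u_t^2)+2(m_t-p_t)^2
\ \le\ 8\log(1+u_t)+\frac1{2N^2}.
\end{align*}
The first inequality uses $|g|\ge4|u_t|$ in the first bracket and completes the
square in the second. The last uses $\log(1+u)-u+u^2\ge0$ for $|u|\le\frac14$. (This
function vanishes at $0$, and its derivative $\frac{u(1+2u)}{1+u}$ has the sign of
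$u$.)

Summing gives $\sum_tG_t\le8\log W+\frac T{2N^2}$. Finally, $\E[\log W]\le0$ by
Jensen's inequality, and $\mathbb{P}(W>1/\delta)\le\delta$ by Markov's inequality.
\end{proof}

The two lemmas together give the main theorem.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with the functions \eqref{eq:g}. With probability at least
$1-\delta$,
\[
\smcal_2\le4(N+1)(1+\log T)+\frac{2T}{N^2}+32\log\frac1\delta ,
\]
and $\E[\smcal_2]$ obeys the same bound without the last term. For
$N=\lceil(T/\log T)^{1/3}\rceil$, these bounds become
\[
\smcal_2=\cO\Big(T^{1/3}(\log T)^{2/3}+\log\frac1\delta\Big),
\qquad
\E[\smcal_2]=\cO\big(T^{1/3}(\log T)^{2/3}\big),
\]
and each round takes $\cO(d\log T)$ arithmetic operations. In particular, both
guarantees of \citet[Theorem~1]{luo2025} hold.
\end{theorem}

\begin{proof}
Substitute Lemma~\ref{lem:hedge} into Lemma~\ref{lem:potential}. A round consists of
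$\cO(\log(N+1))$ inner products and one update of a pair $(n(p),S(p))$, which gives
the running time. The expectation bound implies the original one because $d\ge1$. If
$d\log T\le T$, our high probability bound implies \eqref{eq:target} term by term.
Otherwise $T^{1/3}(d\log T)^{2/3}>T\ge\smcal_2$, and \eqref{eq:target} is trivial.
\end{proof}

\begin{corollary}\label{cor:l1}
With $N=\lceil(T/\log T)^{1/3}\rceil$, the same forecaster has
$\smcal_1=\cO\big(T^{2/3}(\log T)^{1/3}+\sqrt{T\log(1/\delta)}\big)$ with probability
at least $1-\delta$, and $\E[\smcal_1]=\cO(T^{2/3}(\log T)^{1/3})$.
\end{corollary}

\begin{proof}
Since $\sum_pn_T(p)=T$, Cauchy--Schwarz gives $\smcal_1\le\sqrt{T\,\smcal_2}$. Apply
Theorem~\ref{thm:main}, using concavity of the square root for the expectation.
\end{proof}

\section{Consequences for Swap Omniprediction and Contextual Swap Regret}
\label{sec:beyond}

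We now turn to the other two online quantities studied by \citet{luo2025}. The proofs
are in Appendix~\ref{app}.

\subsection{Swap omniprediction}

Let $\mathcal{L}^{\mathsf{cvx}}$ be the class of losses
$\ell:[0,1]\times\{0,1\}\to[-1,1]$ that are convex and $1$-Lipschitz in the first
argument. Let $k_\ell(p)\in[0,1]$ minimize
$\E_{y\sim\mathsf{Ber}(p)}[\ell(\cdot,y)]$. With
$\mathcal{F}^{\mathsf{aff}}_{\mathsf{res}}
=\{\frac12(1+\ip{\theta}{\cdot}):\|\theta\|\le1\}$, the swap omniprediction error is
\[
\mathsf{SOmni}=\sum_{p\in\cZ}\
\sup_{\ell\in\mathcal{L}^{\mathsf{cvx}},\,f\in\mathcal{F}^{\mathsf{aff}}_{\mathsf{res}}}\
\sum_{t:\,p_t=p}\big[\ell(k_\ell(p),y_t)-\ell(f(x_t),y_t)\big].
\]
The passage from multicalibration to omniprediction is due to
\citet{gopalan2022,gopalan2023} and, online, to \citet{garg2024}. We include its
proof for completeness.

\begin{theorem}\label{thm:omni}
On every transcript, $\mathsf{SOmni}\le6\,\smcal_1$. Both bounds of
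Corollary~\ref{cor:l1} therefore hold for $\mathsf{SOmni}$.
\end{theorem}

\subsection{Contextual swap regret}

The contextual swap regret against $\Flin_4$ is
\[
\mathsf{SReg}=\sum_{p\in\cZ}\ \sup_{f\in\Flin_4}\
\sum_{t:\,p_t=p}\big[(p-y_t)^2-(f(x_t)-y_t)^2\big].
\]
\citet{luo2025} bound it by $\tilde{\cO}(T^{3/5}d^{2/5})$ and suggest that this is
not tight. \citet{okoroafor2026} reaches the exponent $1/3$ for finite classes. To
reach it efficiently for linear functions, we replace each count by a matrix, as in
the regression forecaster of \citet{vovk2001} and \citet{azoury2001}:
\[
A_t(p)=I+\sum_{s\le t:\,p_s=p}x_sx_s^\top,\qquad
h_t(p)=x_t^\top\big(A_{t-1}(p)+x_tx_t^\top\big)^{-1}S_{t-1}(p).
\]

\begin{theorem}\label{thm:sreg}
Run Algorithm~\ref{alg} with $g_t$ equal to $h_t$ clipped to $[-1,1]$ and with
$N=\lceil(T/(d\log T))^{1/3}\rceil$. Then
$\mathsf{SReg}=\cO(T^{1/3}(d\log T)^{2/3}+\log\frac1\delta)$ with probability at
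least $1-\delta$, and $\E[\mathsf{SReg}]=\cO(T^{1/3}(d\log T)^{2/3})$.
\end{theorem}

\section{Conclusion and Open Directions}

Against linear functions, the normalized squared lengths of the residual sums bound
the swap multicalibration error and also serve as a potential function. The proof of
Theorem~\ref{thm:main} uses only $\|x_t\|\le1$, $\|\theta\|\le2$ and $y_t\in[0,1]$.
Its error bounds therefore also hold for real-valued labels and for norm-bounded
linear functions on a Hilbert space. It would be interesting to know which other
classes admit an explicit potential as in Lemma~\ref{lem:potential}, since
Lemma~\ref{lem:hedge} would apply to them unchanged.

\appendix
\section{Deferred Proofs for Section~\ref{sec:beyond}}\label{app}

\subsection{Proof of Theorem~\ref{thm:omni}}

\begin{proof}
Fix $\ell\in\mathcal{L}^{\mathsf{cvx}}$,
$f\in\mathcal{F}^{\mathsf{aff}}_{\mathsf{res}}$, and $p$ with $n_T(p)>0$. Let
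$\hat\E$ denote the average over the rounds with $p_t=p$. Put
$\bar f=\hat\E[f(x)]\in[0,1]$ and $\rho=\sup_{f'\in\Flin_1}|\rho_{p,f'}|$. Both the
constant $1$ and $\bar f-f$ belong to $\Flin_1$.

The function $D(y)=\ell(k_\ell(p),y)-\ell(\bar f,y)$ takes values in $[-2,2]$ and has
nonpositive mean under $\mathsf{Ber}(p)$. Hence
\[
\hat\E[D(y)]\le(D(1)-D(0))\,\hat\E[y-p]\le4\rho .
\]
Next, let $s_y\in[-1,1]$ be a subgradient of $\ell(\cdot,y)$ at $\bar f$. It differs
from $(s_1-s_0)(y-p)$ by a constant, and $\hat\E[\bar f-f(x)]=0$. Therefore
\[
\hat\E\big[\ell(\bar f,y)-\ell(f(x),y)\big]
\le\hat\E\big[s_y(\bar f-f(x))\big]
=(s_1-s_0)\,\rho_{p,\bar f-f}\le2\rho .
\]
Add the two bounds, multiply by $n_T(p)$, take the supremum over $(\ell,f)$, and sum
over $p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sreg}}

\begin{proof}
Let $\Psi_t=\sum_{p\in\cZ}S_t(p)^\top A_t(p)^{-1}S_t(p)$. Fix $p\in\cZ$ and
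$f=\ip{\theta}{\cdot}\in\Flin_4$, and put $v=\theta-2pe_1$. Then
$f(x)-p=\ip{v}{x}$ on $\cX$, and $\|v\|\le6$ by \eqref{eq:norm}. Completing the
square gives
\begin{align*}
\sum_{t:\,p_t=p}\big[(p-y_t)^2-(f(x_t)-y_t)^2\big]
&=2\ip{v}{S_T(p)}-v^\top A_T(p)v+\|v\|^2\\
&\le S_T(p)^\top A_T(p)^{-1}S_T(p)+36 .
\end{align*}
Thus $\mathsf{SReg}\le\Psi_T+36(N+1)$.

In round $t$, write $S=S_{t-1}(p_t)$, $A=A_{t-1}(p_t)$, $B=A+x_tx_t^\top$,
$h=h_t(p_t)$, $r=y_t-p_t$ and $\kappa=x_t^\top B^{-1}x_t$. Since
$\det A/\det B=1-\kappa$, we have $0\le\kappa<1$ and
$\kappa\le\log(\det B/\det A)$. The Sherman--Morrison identity
$A^{-1}=B^{-1}+B^{-1}x_tx_t^\top B^{-1}/(1-\kappa)$ gives
\begin{align*}
\Psi_t-\Psi_{t-1}
&=(S+rx_t)^\top B^{-1}(S+rx_t)-S^\top A^{-1}S\\
&=2hr-\frac{h^2}{1-\kappa}+\kappa r^2
\ \le\ 2hr-h^2+\log\frac{\det B}{\det A}.
\end{align*}
As $|r|\le1$, clipping $h$ to $[-1,1]$ cannot decrease $2hr-h^2=r^2-(r-h)^2$, so this
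quantity is at most $G_t$. The determinants telescope at each grid point, and
$\det A_T(p)\le(1+T)^d$. Hence
\[
\mathsf{SReg}\le\sum_{t=1}^TG_t+(N+1)\big(36+d\log(1+T)\big).
\]
If $d\log T\le T$, Lemma~\ref{lem:hedge} and the choice of $N$ give both claims.
Otherwise they follow from $\mathsf{SReg}\le T$.
\end{proof}

\end{document}
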